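\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,natbib,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Rate-optimal measurement designs for causal inference with a diffusion treatment process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A study of a continuously varying treatment must decide how many subjects to enroll and when to measure them. We determine, up to constant factors, the minimax error for a counterfactual mean with $n$ subjects and $N$ visits in total, optimizing over both the estimator and the design. The data come from an unknown nonlinear, time-inhomogeneous Markov diffusion with feedback between $q$ treatments and $p$ other variables. We assume constant nondegenerate volatility, a drift with $s\ge p+1$ bounded derivatives, a baseline density with polynomial tails of high order, and a smooth static treatment plan. When visit times are chosen in advance, the minimax error is $n^{-s/(2s+q)}+N^{-s/(2s+q+2)}$, and an equidistant grid attains it. When they may depend on earlier measurements, the second term improves to $N^{-s/(2s+2)}$ for $q=1$, to $\{N/(\log N\log\log N)\}^{-s/(2s+2)}$ for $q=2$, and to $N^{-s/(2s+q)}$ for $q\ge3$. One rule attains all three rates: schedule the next visit sooner when the observed dose is close to the plan. For $q\ge3$, a bounded average number of visits per subject then gives the same rate as continuous monitoring.
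\end{abstract}

\section{Introduction}

The effect of a time-varying treatment is hard to learn from observational data because the treatment responds to variables that it has itself affected. The g-formula and related methods resolve this feedback when treatment changes only at the recorded time points \citep{robins1986,hernan2020}. Many exposures, such as drug concentrations, air pollutants and blood pressure, keep moving between visits. Adjustment on a grid can then leave a bias that does not shrink with the number of subjects \citep{zhang2011,adams2020}. Identification results formulated in continuous time avoid this bias, but they are stated for complete trajectories \citep{sun2022,ying2024,ryalen2026}.

\citet{sun2023} call the discrepancy ``identification bias''. They compute it for a bivariate linear diffusion and show that it vanishes as the number $J$ of repeated measurements grows. Since visits are costly, a finer grid leaves room for fewer subjects. Their paper closes by asking for longitudinal designs that balance bias and variance optimally under limited resources. It also calls for results on nonlinear data-generating processes (DGPs), and for confidence intervals that remain valid under discretization.

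Related trade-offs are understood in other problems. \citet{cai2011} find the minimax rate for a mean curve in terms of the numbers of subjects and measurements, for common and for independent random designs. \citet{zhang2023} optimize the step size for Monte Carlo evaluation of a linear system under the policy that generated the data. Neither problem involves confounding. \citet{gobet2004}, \citet{chorowski2018} and \citet{nickl2024} estimate the coefficients of a diffusion on a given grid. When measurement times may depend on the data, the known answers vary. \citet{holt2023} show that regular observation can be suboptimal in a control problem, while \citet{gusev2026} show that a uniform grid is minimax for an area functional of deterministic Lipschitz paths. We know of no earlier result that optimizes over all measurement designs for a continuous-time causal effect.

In this paper, we solve the design problem, up to constant factors, for a nonparametric class of smooth Markov diffusions with constant volatility and polynomial baseline tails. The class includes the linear dynamics of \citet{sun2023} with nondegenerate noise. Among schedules fixed in advance, an equidistant grid is rate-optimal, and we find how it must divide the budget between subjects and visits (Theorem~\ref{thm:pre}). When visits are the limiting resource, every such schedule is polynomially worse than one that reacts to the observed dose. Our main result, Theorem~\ref{thm:ad}, gives the exact rate over all sequential designs. The answer changes form at two treatments, the dimension in which Brownian motion is on the border between recurrence and transience. The same rates govern the length of valid confidence intervals (Corollary~\ref{cor:ci}).

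Several ingredients come from elsewhere. Steps that shrink near a target set are used in the walk-on-spheres algorithm \citep{muller1956} and in adaptive Euler schemes \citep{neuenkirch2019}. \citet{binder2012} analyze the running time of the former with potential functions and also find a phase transition. Our estimator uses the higher-order differences of \citet{stanton1997}, undersmoothing as for partial means \citep{newey1994}, and a standard one-step correction. The lower bounds use Le Cam's two-point method \citep{tsybakov2009}. Their main new step is a sharp bound on the information that a sequential schedule can collect per visit.

\section{Review of discrete-time causal identification}

Suppose that a treatment $W_k$ and a vector $X_k$, whose first component is the outcome $Y_k$, are recorded at times $k=0,\dots,J$. Bars denote histories. For a plan $\bar w_{J-1}$, the g-formula is
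\[
\theta^g_J=\int \E[Y_J\mid \bar x_{J-1},\bar w_{J-1}]\prod_{k=0}^{J-1}\Prob(X_k\in \mathrm{d}x_k\mid \bar x_{k-1},\bar w_{k-1}).
\]
It equals the counterfactual mean $\eta$ under sequential consistency, positivity and exchangeability \citep{hernan2020}. The first and third conditions can fail when the records are snapshots of a continuous-time process, and $\theta^g_J-\eta$ is the identification bias. Under a Markov DGP, the formula uses only the transitions of $X$ that start from the planned dose. Our design concentrates its visits on these transitions.

\section{Continuous-time treatment processes}

\subsection{Setting and notation}

Time is scaled so that the study ends at $T=1$. Each subject has a treatment process $W_t\in\R^q$ and a process $X_t\in\R^p$, with $p,q\ge1$. The first component of $X_t$ is the outcome $Y_t$, and the others are covariates. Put $Z_t=(X_t,W_t)$ and $d=p+q$. For a static plan $w^*:[0,1]\to\R^q$, the estimand is
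\[
\eta\equiv\E[Y_1^{w^*}].
\]
We write $\br z=(1+|z|^2)^{1/2}$.

\subsection{Longitudinal designs}

Subjects are independent and identically distributed, and are numbered in order of their first visit. A \emph{visit} at time $t$ reveals $Z_t$ for one subject and does not affect the trajectory. Nothing is seen between visits.

A \emph{design} proceeds in steps. At each step it either stops, or selects a subject and a time in $[0,1]$ later than that subject's previous visits. The choice may be any measurable function of an independent random seed and of all data collected so far, on all subjects. A design is \emph{prespecified} if its choices depend on the seed alone. Prespecified designs include common grids, staggered grids, measurement bursts and randomly timed visits.

For a class $\mathcal P$ of DGPs, define
\[
\mathcal R(n,N)\equiv\inf_{\text{design}}\ \inf_{\hat\eta}\ \sup_{P\in\mathcal P}\E_P|\hat\eta-\eta(P)|.
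\]
The first infimum is over designs that never use more than $n$ subjects or more than $N$ visits in total. Define $\mathcal R_{\rm pre}(n,N)$ in the same way over prespecified designs. Keeping the two limits separate allows any relative price of enrollment and measurement.

\section{Optimal designs for a class of continuous-time stochastic nonlinear DGPs}

\subsection{Nonlinear DGPs}

The observed process solves
\begin{equation}\label{eq:dgp}
\mathrm{d}Z_t=b(t,Z_t)\dd t+\sigma\dd B_t,
\end{equation}
where $B$ is a $d$-dimensional standard Brownian motion independent of $Z_0$. As in \citet{sun2023}, an intervention replaces the treatment equation by the plan. With $b_X$ and $\sigma_X$ denoting the first $p$ rows of $b$ and $\sigma$,
\begin{equation}\label{eq:po}
\mathrm{d}X^{w^*}_t=b_X(t,X^{w^*}_t,w^*_t)\dd t+\sigma_X\dd B_t,\qquad X_0^{w^*}=X_0.
\end{equation}
Fix an integer $s\ge p+1$, a number $a\ge(d+2)(2s+1)$, and a bound $M$.

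\begin{assum}[Plan]\label{as:plan}
The plan $w^*$ has $s+1$ continuous derivatives.
\end{assum}

\begin{assum}[Dynamics]\label{as:dyn}
The partial derivatives of $b$ in $(t,z)$ of orders $1,\dots,s$ are continuous and bounded by $M$, and $|b(t,0)|\le M$. The matrix $\sigma$ is constant, and the eigenvalues of $\sigma\sigma^\intercal$ lie in $[M^{-1},M]$.
\end{assum}

\begin{assum}[Positivity]\label{as:pos}
The density of $Z_0$ lies between $M^{-1}\br z^{-a}$ and $M\br z^{-a}$.
\end{assum}

We fix a plan satisfying Assumption~\ref{as:plan}, and let $\mathcal P$ contain all DGPs satisfying Assumptions~\ref{as:dyn} and~\ref{as:pos}. The drift, the volatility and the baseline law are all unknown. We take $M$ larger than a constant depending on $p,q,s,a,w^*$. Constants $c,C$, and those implicit in $\asymp$, depend only on $p,q,s,a,w^*,M$.

The linear dynamics of \citet{sun2023} have $p=q=1$ and $b(t,z)=-\boldsymbol\beta z$. Assumption~\ref{as:pos} says that the baseline density is comparable to a multivariate $t$ density. It ensures that the data cover the states reached under the plan, even when the drift is unbounded. It excludes Gaussian baselines.

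\subsection{Minimax risk}

All results in this section concern the class $\mathcal P$ and hold uniformly over $n\ge1$ and $N\ge16$. Proofs are in Appendix A.

\begin{thm}[Prespecified designs]\label{thm:pre}
Under Assumptions~\ref{as:plan}--\ref{as:pos},
\[
\mathcal R_{\rm pre}(n,N)\asymp n^{-\frac{s}{2s+q}}+N^{-\frac{s}{2s+q+2}},
\]
and a common equidistant grid attains this rate. If $n$ subjects are measured at times $0,1/J,\dots,1$, then every estimator has maximum risk at least
\begin{equation}\label{eq:grid}
c\Big\{n^{-\frac{s}{2s+q}}+(nJ^2)^{-\frac{s}{2s+q+4}}\Big\}.
\end{equation}
In particular, such a grid with $n(J+1)\le N$ can attain the rate $N^{-s/(2s+q+2)}$ only if $J\asymp N^{2/(2s+q+2)}$.
\end{thm}

\begin{thm}[All designs]\label{thm:ad}
Under Assumptions~\ref{as:plan}--\ref{as:pos},
\[
\mathcal R(n,N)\asymp n^{-\frac{s}{2s+q}}+
\begin{cases}
N^{-\frac{s}{2s+2}}, & q=1,\\[4pt]
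\Big(\dfrac{N}{\log N\,\log\log N}\Big)^{-\frac{s}{2s+2}}, & q=2,\\[8pt]
N^{-\frac{s}{2s+q}}, & q\ge3.
\end{cases}
\]
The minimax risk with $n$ complete trajectories is of order $n^{-s/(2s+q)}$.
\end{thm}

The theorems are easiest to read in terms of a target error $\delta^s$. Any study needs on the order of $\delta^{-2s-q}$ subjects. The total number of visits needed is of order $\delta^{-2s-q}\kappa(\delta)$, where $\kappa(\delta)$ is given in Table~\ref{tab:cost}.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $q=1$ & $q=2$ & $q\ge3$\\
\midrule
Prespecified designs & $\delta^{-2}$ & $\delta^{-2}$ & $\delta^{-2}$\\
All designs & $\delta^{-1}$ & $\log(1/\delta)\log\log(1/\delta)$ & $1$\\
\bottomrule
\end{tabular}
\caption{The function $\kappa(\delta)$ for $\delta\le1/16$. It is the order of the average number of visits per subject in a study that reaches error $\delta^s$ with the smallest orders of $n$ and $N$.}
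\label{tab:cost}
\end{table}

Let $P_0$ be the DGP with $\sigma=I$, $b(t,z)=(0,\dot w^*_t)$ and baseline density proportional to $\br z^{-a}$. Under $P_0$ the treatment has no effect and $Y$ is a martingale, so $\theta_J^g=\eta$ on every grid.

\begin{cor}[Confidence intervals]\label{cor:ci}
Let Assumptions~\ref{as:plan}--\ref{as:pos} hold and let $0<\alpha\le1/4$. Some design with limits $(n,N)$ admits an interval of length at most $C\mathcal R(n,N)/\alpha$ that covers $\eta$ with probability at least $1-\alpha$ throughout $\mathcal P$. Under any design with these limits, any interval with this coverage has expected length at least $c\mathcal R(n,N)$ under $P_0$. The same statements hold for prespecified designs with $\mathcal R_{\rm pre}$.
\end{cor}

\begin{remark}{(Comparing two grids.)}
\citet{sun2023} propose a heuristic sensitivity measure that compares the estimates from $J$ and $J/2$ time points. The lower bound in Corollary~\ref{cor:ci} holds at a DGP where the estimands on all grids agree. Agreement between grids therefore cannot justify an interval of smaller order, if coverage is required over $\mathcal P$.
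\end{remark}

\begin{remark}{(Why two treatments are critical.)}
Heuristically, a dose at distance $r$ from the plan needs time of order $r^2$ to reach it. This suggests visiting at rate $r^{-2}$, at an expected cost of order $\int_{\delta<|u|<1}|u|^{-2}\dd u$. The integral over $\R^q$ is of order $\delta^{-1}$, $\log(1/\delta)$ or $1$ in the three cases. However, this rule overlooks a fixed fraction of approaches at each of the $\log(1/\delta)$ scales. For $q\ne2$ the cost is concentrated at one end of the range of scales, and the others can be watched more closely at no cost in rate. For $q=2$ all scales cost the same, and closer watching adds the factor $\log\log(1/\delta)$. Lemma~\ref{lem:pot} shows that no design avoids it.
\end{remark}

\section{A design that attains the optimal rate}\label{sec:design}

\subsection{The refinement rule}

Let $\delta$ be a negative integer power of $4$. Define $J$, $L$, $h$ and $m$ by
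\[
J=2^L=\delta^{-2},\qquad h=1/J,\qquad m=\lceil s/2\rceil.
\]
For a large constant $A$ and $0\le j<L$, put
\[
r_j=A\,2^{-j/2}\sqrt{\log\{2+\min(j,L-j)\}},\qquad
\varrho_t=\frac{|W_t-w_t^*|}{\br{(X_t,\,W_t-w_t^*)}}.
\]
Each subject is followed separately, by three rules.
\begin{enumerate}
\item The interval $[0,1)$ is \emph{active}. A \emph{scheduled visit} takes place at the left endpoint of each active interval.
\item An active interval $[t,t+2^{-j})$ with $j<L$ is split into two active halves if $\varrho_t\le r_j$.
\item A scheduled visit at time $t$ is a \emph{hit} if $|W_t-w^*_t|\le\delta$. After each hit, and after the visit at $t=0$, the subject is also measured at times $t+lh/m$ for $l=1,\dots,m$.
\end{enumerate}
Each splitting decision uses only the left endpoint of the interval. The time of the next visit is therefore always known at the current one.

The prespecified counterpart is the \emph{full grid}. It splits every interval and measures each subject at all multiples of $h/m$.

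\subsection{The estimator}

Enroll three groups of $n_0=\delta^{-2s-q}$ subjects. By \eqref{eq:po}, $\eta$ depends only on the law of $X_0$ and on
\[
f(t,x)\equiv b_X(t,x,w_t^*),\qquad \Gamma\equiv\sigma_X\sigma_X^\intercal.
\]

\emph{Differences.} Let $c_l=(-1)^{l-1}\binom ml/l$. These weights satisfy $\sum_{l=1}^mc_l\{g(l)-g(0)\}=g'(0)$ for polynomials $g$ of degree at most $m$. At each hit, and at baseline, respectively, compute
\[
R_t=\frac mh\sum_{l=1}^mc_l(X_{t+lh/m}-X_t),\qquad
\Xi=\frac mh\sum_{l=1}^mc_l(X_{lh/m}-X_0)(X_{lh/m}-X_0)^\intercal.
\]
Let $\hat\Gamma$ be the average of $\Xi$ over the first group, projected onto the symmetric matrices with eigenvalues in $[M^{-1},M]$.

\emph{Regression.} For $\ell\in\{\sqrt\delta,\delta\}$, consider the dyadic cubes $Q\subset[0,1)\times\R^p$ of side $\ell$ that meet $\{|x|\le\delta^{-1/(2d+4)}\}$. Let $(t_Q,x_Q)$ be the center of $Q$. Let $\varphi_Q(t,x,w)$ list the monomials of degree less than $s$ in
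\[
\big((t-t_Q)/\ell,\ (x-x_Q)/\ell,\ (w-w^*_t)/\delta\big).
\]
Summing over the hits of one group with $(t,X_t)\in Q$, put
\[
n_Q=\delta^{-2s}J\ell^{p+1}\br{x_Q}^{-a},\qquad
\hat G_Q=n_Q^{-1}\sum\varphi_Q(t,Z_t)\varphi_Q(t,Z_t)^\intercal.
\]
Let $c_*$ be a small constant. If $\hat G_Q\succeq c_*I$, regress $R_t$ on $\varphi_Q(t,Z_t)$ by least squares, and let $\hat f_\ell(t,x)$ on $Q$ be the fitted value at $w=w_t^*$. Set $\hat f_\ell=0$ everywhere else. We compute $\hat f_{\sqrt\delta}$ from the first group and $\hat f_\delta$ from the second.

\emph{Corrected g-computation.} Put $\nu(x)=\br x^{q-a}$ and $\|g\|_\nu^2=\int_0^1\!\int|g|^2\nu\dd x\dd t$. Let $\mathcal F$ be the set of functions $f$ arising from $\mathcal P$, and fix a sequence dense in $\mathcal F$ for this norm. Let $\tilde f$ be its first member whose distance to $\hat f_{\sqrt\delta}$ is within $\delta^s$ of the infimum over $\mathcal F$.

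For $g\in\mathcal F$, consider the simulated process
\[
\mathrm{d}X^g_t=g(t,X_t^g)\dd t+\hat\Gamma^{1/2}\dd B'_t,
\]
where $B'$ is an independent $p$-dimensional Brownian motion. Let $V_g(t,x)$ be the mean of the first component of $X_1^g$ given $X^g_t=x$. With expectations over the simulation only, define
\[
\hat V(x)=V_{\tilde f}(0,x)+\E\Big[\int_0^1\big\{(\hat f_\delta-\tilde f)\cdot\nabla V_{\tilde f}\big\}(t,X_t^{\tilde f})\dd t\ \Big|\ X_0^{\tilde f}=x\Big].
\]
The estimator $\hat\eta$ is the average of $\hat V(X_0)$ over the third group.

\begin{thm}\label{thm:upper}
Under Assumptions~\ref{as:plan}--\ref{as:pos}, there are positive constants $A,c_*,\delta_0$ such that, for $\delta\le\delta_0$, both the refinement rule and the full grid give
\[
\sup_{P\in\mathcal P}\E_P|\hat\eta-\eta|\le C\delta^s.
\]
Under the refinement rule, the expected number of visits per subject is at most $C\kappa(\delta)$ throughout $\mathcal P$, with $\kappa$ from the last row of Table~\ref{tab:cost}.
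\end{thm}

\section{Discussion}

For the DGPs studied here, choosing $J$ well solves only part of the design problem. With one treatment and a budget of $N$ visits, the best prespecified schedule has error of order $N^{-s/(2s+3)}$, and the best sequential schedule has error of order $N^{-s/(2s+2)}$. The gain requires no control over treatment. Because visit times depend only on recorded values, it also requires no model for the visit process.

The procedure is tuned to one plan and uses the constants that define $\mathcal P$. A contrast of two plans can be estimated at the same rate by giving half the resources to each. We have not optimized constants or studied performance in small samples. The following questions remain open.
\begin{enumerate}
\item Can a design attain these rates, perhaps up to logarithmic factors, when $s$ is unknown?
\item What are the optimal designs when visits have measurement error, or when the DGP is not Markov?
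\item The critical value $q=2$ reflects Brownian scaling. What replaces it when treatment paths are smoother, or have jumps?
\end{enumerate}

\section*{Appendix A: Proofs}

\subsection*{Theorem \ref{thm:upper}}

Replace $W_t$ by $W_t-w^*_t$. The new drift is $b(t,x,w+w_t^*)-(0,\dot w^*_t)$, and Assumptions~\ref{as:dyn} and~\ref{as:pos} hold with a larger constant. We may therefore take $w^*=0$ in this subsection.

\begin{lem}\label{lem:flow}
The density $\mu_t$ of $Z_t$ satisfies $\mu_t(z)\asymp\br z^{-a}$ for $t\in[0,1]$. If $g\in\mathcal F$ and $X_0^g$ has the law of $X_0$, then the density of $X_t^g$ is at most $C\nu$.
\end{lem}

\begin{proof}
Fix $u<t$ and put $B^*=\sup_{u\le v\le t}|B_v-B_u|$. The noise is additive. Hence, for each Brownian path, the solution map $\Phi:Z_u\mapsto Z_t$ is a $C^1$ diffeomorphism with Jacobian determinant $\exp\int_u^t\operatorname{div}b\asymp1$. The map $\Phi$ is independent of $Z_u$. Write $z'=\Phi^{-1}(z)$. For any Borel set $S$, a change of variables gives
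\begin{equation}\label{eq:back}
\frac{\Prob(Z_u\in S,\ Z_t\in\mathrm{d}z)}{\mathrm{d}z}\asymp\E\big[\mu_u(z')\one\{z'\in S\}\big].
\end{equation}
Gronwall's inequality, applied forward and backward in time, gives
\begin{equation}\label{eq:gron}
|z-z'|\le C\big\{(t-u)\min(\br z,\br{z'})+B^*\big\}.
\end{equation}
Thus $\br z/\br{z'}$ and its reciprocal are at most $C(1+B^*)$. Taking $u=0$ and $S=\R^d$ in \eqref{eq:back} proves the first claim. The density of $X_0$ is at most $C\nu$, so the same argument in $\R^p$ proves the second.
\end{proof}

\begin{lem}\label{lem:hit}
If $A$ is a large enough constant, then under either design, for $t\in\{0,h,\dots,1-h\}$ and $z=(x,w)$ with $|w|\le\delta$,
\[
\Prob(\text{a hit occurs at }t,\ Z_t\in\mathrm{d}z)/\mathrm{d}z\asymp\br x^{-a}.
\]
The refinement rule uses at most $C\kappa(\delta)$ visits per subject in expectation.
\end{lem}

\begin{proof}
The upper bound, and the claim for the full grid, follow from Lemma~\ref{lem:flow}. Under the refinement rule, suppose that no visit is scheduled at $t$. Then some active interval containing $t$, of length $2^{-j}$ with $j<L$, was not split. Its left endpoint is $u_j=2^{-j}\lfloor2^jt\rfloor<t$, and $\varrho_{u_j}>r_j$.

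Apply \eqref{eq:back} with $u=u_j$ and $S=\{z'=(x',w'):|w'|>r_j\br{z'}\}$. By \eqref{eq:gron},
\[
|w'|\le\delta+C2^{-j}\br{z'}+CB^*.
\]
Both $\delta$ and $2^{-j}$ are at most $2r_j/A$. So for large $A$, the event $z'\in S$ forces $B^*\ge cr_j$. Since $t-u_j\le2^{-j}$, the Gaussian tail of $B^*$ gives
\[
\E\big[\mu_{u_j}(z')\one\{z'\in S\}\big]\le C\br z^{-a}\,\E\big[(1+B^*)^a\one\{B^*\ge cr_j\}\big]\le C\br z^{-a}e^{-c2^jr_j^2},
\]
with constants independent of $A$. Moreover,
\[
\sum_{j<L}e^{-c2^jr_j^2}\le2\sum_{i\ge2}i^{-cA^2},
\]
which tends to zero as $A\to\infty$. We fix $A$ so that the joint density of $Z_t=z$ and no scheduled visit at $t$ is at most $\mu_t(z)/2$. This proves the lower bound.

If $\varrho_t\le r\le1/2$, then $|W_t|\le2r\br{X_t}$. Lemma~\ref{lem:flow} therefore gives $\Prob(\varrho_t\le r)\le Cr^q$, and this bound is trivial for $r>1/2$. Each split adds one scheduled visit, and the expected number of hits is at most $CJ\delta^q$. The expected number of visits is thus at most
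\[
C\Big[1+\delta^{q-2}+\sum_{j<L}2^{j(1-q/2)}\big(\log\{2+\min(j,L-j)\}\big)^{q/2}\Big].
\]
The sum is $O(2^{L/2})$ for $q=1$, $O(L\log L)$ for $q=2$, and $O(1)$ for $q\ge3$.
\end{proof}

\begin{lem}\label{lem:diff}
For $t\le1-h$,
\[
\big|\E[R_t\mid Z_t=z]-b_X(t,z)\big|\le C\delta^s\br z^{s+2},\qquad
\operatorname{tr}\operatorname{Var}(R_t\mid Z_t=z)\le CJ.
\]
Also $\E\|\hat\Gamma-\Gamma\|\le C\delta^s$.
\end{lem}

\begin{proof}
Let $\mathcal A=\partial_t+b\cdot\nabla+\frac12\operatorname{tr}(\sigma\sigma^\intercal\nabla^2)$. Fix $z$, and let $g(z')$ be an entry of $x'-x$ or of $(x'-x)(x'-x)^\intercal$. Put $\gamma(u)=\E[g(Z_{t+u})\mid Z_t=z]$.

For $1\le k\le m$, the function $\mathcal A^kg$ has $s-2k+2$ continuous derivatives. It and these derivatives are bounded by $C(\br z+\br{z'})^{k+1}$. Repeated use of It\^o's formula gives
\[
\gamma^{(m)}(u)=\E[\mathcal A^mg(t+u,Z_{t+u})\mid Z_t=z].
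\]
The number $s-2m+2$ is $1$ or $2$. Using the mean value theorem in the first case and It\^o's formula in the second,
\[
|\gamma^{(m)}(u)-\gamma^{(m)}(0)|\le C\br z^{m+2}u^{(s-2m+2)/2}.
\]
So $\gamma$ differs from its Taylor polynomial of degree $m$ by at most $C\br z^{s+2}u^{1+s/2}$. By the choice of the weights,
\[
\Big|\frac mh\sum_lc_l\gamma(lh/m)-\gamma'(0)\Big|\le C\br z^{s+2}h^{s/2}.
\]
Here $h^{s/2}=\delta^s$, and $\gamma'(0)$ is the corresponding entry of $b_X(t,z)$ or of $\Gamma$. This bounds both biases.

On $[t,t+h]$, the process differs from the noiseless solution started at $z$ by at most $C\sup_{u\le h}|B_{t+u}-B_t|$. This gives the variance bound for $R_t$. By \eqref{eq:gron}, $\E\|\Xi\|^2\le C$. The average of $\Xi$ therefore has expected error at most $C(\delta^s+n_0^{-1/2})\le C\delta^s$. Projection onto a convex set containing $\Gamma$ does not increase the error in Frobenius norm.
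\end{proof}

\begin{lem}\label{lem:reg}
For small enough constants $c_*,\delta_0$, and $\delta\le\delta_0$:
\begin{enumerate}
\item[(a)] $\E\|\hat f_{\sqrt\delta}-f\|_\nu^2\le C\delta^s$ and $\E\|\hat f_\delta-f\|_\nu^2\le C$;
\item[(b)] $\E\big|\iint k\cdot(\hat f_\delta-f)\dd x\dd t\big|\le C\delta^s$ for every nonrandom $k$ with $|k(t,x)|\le\nu(x)$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{One cube.} Put $u_Q=J\ell/n_Q=\delta^{2s}\ell^{-p}\br{x_Q}^a$ and $G_Q=\E\hat G_Q$. By Lemma~\ref{lem:hit}, $G_Q$ is comparable to the Gram matrix of the monomials under a product of uniform laws. These are on $J\ell$ equally spaced times, on a unit cube, and on the unit ball. Since $J\ell\ge1/\delta$, for small $\delta_0$ we can choose $c_*$ so that $2c_*I\preceq G_Q\preceq CI$.

Each subject has at most $J\ell$ hits in $Q$, and the group has at most $Cn_Q$ in expectation. Let $\Omega_Q=\{\hat G_Q\succeq c_*I\}$. Independence of subjects and Chebyshev's inequality give
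\begin{equation}\label{eq:gram}
\E\|\hat G_Q-G_Q\|^2\le Cu_Q,\qquad\Prob(\Omega_Q^c)\le Cu_Q.
\end{equation}
Considering $\Omega_Q$ and its complement separately also gives
\begin{equation}\label{eq:inv}
\|\one_{\Omega_Q}\hat G_Q^{-1}-G_Q^{-1}\|\le C\|\hat G_Q-G_Q\|.
\end{equation}

By Taylor's theorem, some $\beta_Q$ satisfies $|b_X-\beta_Q^\intercal\varphi_Q|\le C\ell^s$ on $Q\times\{|w|\le\delta\}$. By Lemma~\ref{lem:diff}, at a hit in $Q$,
\[
R_t=\beta_Q^\intercal\varphi_Q(t,Z_t)+e_t+\xi_t,\qquad|e_t|\le C\ell^s\br{x_Q}^{s+2},
\]
where $\xi_t=R_t-\E[R_t\mid Z_t]$. Whether a hit occurs at $t$ is determined by the path up to $t$, and $\xi_t$ is determined by the path up to $t+h$. By the Markov property, the $\xi_t$ are martingale differences. Hence the matrices $S_Q=n_Q^{-1}\sum\varphi_Q\xi_t^\intercal$ are centered and uncorrelated across cubes, with
\[
\E\|S_Q\|^2\le CJ/n_Q=Cu_Q/\ell.
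\]
On $\Omega_Q$, the least squares coefficient is $\beta_Q+E_Q+\hat G_Q^{-1}S_Q$, where $E_Q$ is the coefficient from regressing $e_t$ on $\varphi_Q$. Least squares is a projection, so $c_*\|E_Q\|^2\le n_Q^{-1}\sum|e_t|^2$ on $\Omega_Q$. Therefore
\[
\E\big[\one_{\Omega_Q}\|E_Q\|^2\big]\le C\ell^{2s}\br{x_Q}^{2s+4}.
\]
On $\Omega_Q^c$, and outside the cubes, the error is $|f|\le C\br x$.

\emph{Summation.} Put $\omega_Q=\ell^{p+1}\nu(x_Q)$ and $x_*=\delta^{-1/(2d+4)}$. Since $a\ge(d+2)(2s+1)$,
\begin{gather*}
\sum_Q\omega_Q\br{x_Q}^{2s+4+q}\le C,\qquad
\int_{|x|>x_*}\br x^2\nu\dd x\le Cx_*^{d+2-a}\le C\delta^s,\\
\sum_Q\omega_Qu_Q\br{x_Q}^2\le C\delta^{2s}\ell^{-p}x_*^{d+2}=C\delta^{2s-1/2}\ell^{-p}.
\end{gather*}
It follows that
\[
\E\|\hat f_\ell-f\|_\nu^2\le C\big(\ell^{2s}+\delta^{2s-1/2}\ell^{-p-1}+\delta^s\big).
\]
Since $s\ge p+1$, this proves (a).

For (b), take $\ell=\delta$ and write
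\[
\one_{\Omega_Q}\hat G_Q^{-1}S_Q=G_Q^{-1}S_Q+(\one_{\Omega_Q}\hat G_Q^{-1}-G_Q^{-1})S_Q.
\]
The terms $G_Q^{-1}S_Q$ contribute a centered variable with variance at most
\[
C\sum_Q\omega_Q^2u_Q/\ell=C\delta^{2s}\sum_Q\omega_Q\br{x_Q}^q\le C\delta^{2s}.
\]
By \eqref{eq:gram}, \eqref{eq:inv} and the Cauchy--Schwarz inequality, all remaining terms have total expected absolute value at most
\[
C\sum_Q\omega_Q\big\{\delta^s\br{x_Q}^{s+2}+u_Q\delta^{-1/2}+u_Q\br{x_Q}\big\}+C\delta^s
\le C(\delta^s+\delta^{2s-p-1})\le C\delta^s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}.]
Lemma~\ref{lem:hit} bounds the number of visits. To bound the error, condition on the first group and give $X_0^g$ the law of $X_0$. For $g\in\mathcal F$, put
\[
\eta(g)=\E V_g(0,X_0),\qquad\dot\eta_g(k)=\E\int_0^1(k\cdot\nabla V_g)(t,X_t^g)\dd t.
\]
Since $s\ge2$, $V_g$ is a classical solution of the backward Kolmogorov equation. Gronwall's inequality gives $|\nabla V_g|\le C$ and $|V_g|\le C\br x$. Driving the processes with covariances $\Gamma$ and $\hat\Gamma$ by the same Brownian motion gives
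\begin{equation}\label{eq:vol}
|\eta(f)-\eta|\le C\|\hat\Gamma^{1/2}-\Gamma^{1/2}\|\le C\|\hat\Gamma-\Gamma\|.
\end{equation}

Put $K=\int_0^1\{(f-g)\cdot\nabla V_f\}(t,X_t^g)\dd t$. Apply It\^o's formula along $X^g$ to $V_f-V_g$, which vanishes at $t=1$. This gives
\[
\int_0^1\nabla(V_f-V_g)(t,X_t^g)\cdot\hat\Gamma^{1/2}\dd B'_t=K-(V_f-V_g)(0,X_0^g).
\]
The left side has conditional mean zero given $X_0^g$. So $\eta(f)-\eta(g)=\E K$, and the right side equals $K-\E[K\mid X_0^g]$. By the It\^o isometry and Lemma~\ref{lem:flow},
\[
\E\int_0^1|\nabla(V_f-V_g)|^2(t,X_t^g)\dd t\le C\,\E K^2\le C\|f-g\|_\nu^2.
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:rem}
|\eta(f)-\eta(g)-\dot\eta_g(f-g)|=\Big|\E\int_0^1\{(f-g)\cdot\nabla(V_f-V_g)\}(t,X_t^g)\dd t\Big|\le C\|f-g\|_\nu^2.
\end{equation}

Given the first two groups, $\hat\eta$ has mean $\bar\eta=\eta(\tilde f)+\dot\eta_{\tilde f}(\hat f_\delta-\tilde f)$. By \eqref{eq:vol} and \eqref{eq:rem},
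\[
|\bar\eta-\eta|\le|\dot\eta_{\tilde f}(\hat f_\delta-f)|+C\|\tilde f-f\|_\nu^2+C\|\hat\Gamma-\Gamma\|.
\]
Each term has expectation at most $C\delta^s$. For the first, $\dot\eta_{\tilde f}$ integrates against a function bounded by $C\nu$ that is independent of the second group, so Lemma~\ref{lem:reg}(b) applies. For the second, use $\|\tilde f-f\|_\nu\le2\|\hat f_{\sqrt\delta}-f\|_\nu+\delta^s$ and Lemma~\ref{lem:reg}(a). For the third, use Lemma~\ref{lem:diff}.

Finally, by Jensen's inequality and Lemma~\ref{lem:flow}, the conditional variance of $\hat\eta$ is at most $C(1+\|\hat f_\delta-\tilde f\|_\nu^2)/n_0$. By Lemma~\ref{lem:reg}(a), its expectation is at most $C\delta^{2s}$.
\end{proof}

\subsection*{Theorems \ref{thm:pre} and \ref{thm:ad}: upper bounds}

Use $\kappa$ from the relevant row of Table~\ref{tab:cost}, and let $C_1\kappa(\delta)$ bound the expected number of visits per subject. Choose the smallest $\delta=4^{-i}\le\delta_0$ for which
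\[
3n_0\le n\qquad\text{and}\qquad6C_1n_0\kappa(\delta)\le N.
\]
Then $\delta^s$ is at most a constant times the claimed rate. If no such $\delta$ exists, the claimed rate is bounded below by a constant. The estimator $0$ then suffices, because $|\eta|\le C$.

The full grid respects the budget by construction. Under the refinement rule, stop and report $0$ if the budget would be exceeded. No subject has more than $mJ+1$ visits, so the total has variance at most $CJn_0\kappa(\delta)$. By Chebyshev's inequality, the probability of stopping is at most
\[
\frac{CJ}{n_0\kappa(\delta)}\le C\delta^{2s-1}\le C\delta^s.
\]
Theorem~\ref{thm:upper} completes the proof. Complete trajectories contain the full grid, so they also give the rate $n^{-s/(2s+q)}$. \qed

\subsection*{Theorems \ref{thm:pre} and \ref{thm:ad}: lower bounds}

Fix a smooth function $\psi$ supported in the unit ball of $\R^q$, such that $\phi=\frac12\Delta\psi$ has $\phi(0)=1$. For $0<\epsilon\le1$ and $0<\delta\le1/16$, obtain $P_1$ from $P_0$ by giving the outcome the drift
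\[
\epsilon\delta^s\phi\big((w-w_t^*)/\delta\big).
\]
Its derivatives up to order $s$ are bounded uniformly in $\delta$, so both DGPs belong to $\mathcal P$. Their estimands differ by $\epsilon\delta^s$. Under both, $U_t=W_t-w_t^*$ is a Brownian motion, and its density is bounded by $C$ at all times.

Let $\KL$ be the Kullback--Leibler divergence of the law of the data under $P_1$ from that under $P_0$. We will show that every design in the relevant class satisfies
\begin{equation}\label{eq:kl}
\KL\le C\epsilon^2\delta^{2s+q}\min\{n,\ N/\kappa(\delta)\}.
\end{equation}

\emph{Step 1: complete trajectories, and $q\ge3$.} By Girsanov's theorem, one complete trajectory has divergence
\[
\tfrac12\epsilon^2\delta^{2s}\int_0^1\E\phi(U_t/\delta)^2\dd t\le C\epsilon^2\delta^{2s+q}.
\]
The data are a function of the seed and the first $\min(n,N)$ trajectories. This proves the bound involving $n$ in \eqref{eq:kl}, and all of \eqref{eq:kl} for general designs with $q\ge3$.

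\emph{Step 2: the information in one visit.} Reveal the seed and the baseline values of the first $\min(n,N)$ subjects for free. They have the same law under both DGPs, and revealing them cannot decrease $\KL$. A visit at time $0$ then adds nothing, and every other visit has a previous observation on the same subject. By induction on the steps, given the data so far, the subjects continue independently from their last observed states according to \eqref{eq:dgp}.

Consider a visit whose previous observation has $U=\delta v$ and was made $\delta^2\tau$ time units earlier. From now on $B$ is a standard Brownian motion in $\R^q$, and $v+B_u$ represents the rescaled path of $U$ over the gap. Put
\[
I=\int_0^\tau\phi(v+B_u)\dd u,\qquad\iota(v,\tau)=\E I^2/\tau.
\]
Given this path, the increment of $Y$ is normal with variance $\delta^2\tau$. Its mean is $\epsilon\delta^{s+2}I$ under $P_1$ and zero under $P_0$. The other coordinates have the same law under both DGPs. Convexity of the divergence and the chain rule give
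\begin{equation}\label{eq:chain}
\KL\le\tfrac12\epsilon^2\delta^{2s+2}\,\E_{P_1}\sum_{\text{visits}}\iota(v,\tau).
\end{equation}

Put $\pi_u(v)=\Prob(|v+B_u|\le1)$ and $\mathcal O(v,\tau)=\int_0^\tau\pi_u(v)\dd u$. It\^o's formula gives
\begin{equation}\label{eq:ito}
I=\psi(v+B_\tau)-\psi(v)-\int_0^\tau\nabla\psi(v+B_u)\cdot\mathrm{d}B_u.
\end{equation}
The Cauchy--Schwarz inequality and \eqref{eq:ito} yield, respectively,
\begin{equation}\label{eq:two}
\iota\le C\mathcal O,\qquad\iota\le C(\pi_0+\pi_\tau+\mathcal O)/\tau.
\end{equation}
The Gaussian density satisfies $\sup_u\pi_u(v)\le C\br v^{-q}$. Using the first bound for $\tau\le1$ and the second for $\tau>1$ gives $\iota\le C\br v^{-q}$. Therefore
\begin{equation}\label{eq:iota}
\iota(v,\tau)\le C\min\{\mathcal O(v,\tau),\br v^{-q}\}.
\end{equation}

\emph{Step 3: $q=1$, and prespecified designs.} By \eqref{eq:iota}, $\iota\le C$. So \eqref{eq:chain} proves \eqref{eq:kl} for general designs with $q=1$.

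For a prespecified design and any $q$, condition on the seed. Each $v$ then has density at most $C\delta^q$, so $\E\pi_u(v)\le C\delta^q$ for all $u$. The same use of \eqref{eq:two} gives $\E\iota\le C\delta^q$. This proves \eqref{eq:kl} with $\kappa(\delta)=\delta^{-2}$.

\emph{Step 4: $q=2$.} We charge the information in a visit against the decrease of a potential. Put $\lambda=\log(1/\delta)$, so that $\log\lambda\ge1$. Let $H$ vanish on $(-\infty,0]$ and satisfy $H''(y)=\log(1+y_+)$. Define
\[
y(v)=\lambda-\log\br v,\qquad F(v)=H(y(v)).
\]
The function $F$ is bounded, nonnegative, radial, and nonincreasing in $|v|$.

\begin{lem}\label{lem:pot}
For $q=2$, there are constants $C_2,C_3$ such that, for all $v$ and all $\tau>0$,
\[
\lambda\log\lambda\cdot\iota(v,\tau)\le C_2+C_3\{F(v)-\E F(v+B_\tau)\}.
\]
\end{lem}

\begin{proof}
Write $y=y(v)$ and $\rho=\min(1,\tau/\br v^2)$. Let $\xi$ be standard normal in $\R^2$. We first construct a random variable $D$, with $\beta\equiv-\E D$, such that
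\begin{equation}\label{eq:D}
\E F(v+B_\tau)\le\E H(y+D),\quad
\beta\ge c\max\{\min(\mathcal O,1),e^{-2/\rho}\},\quad
\E(D^2+|D|^3)\le C\rho.
\end{equation}

(i) Suppose that $\tau>\br v^2$, so that $\rho=1$. Translating a centered Gaussian vector cannot increase the probability of a centered ball \citep{anderson1955}. Hence
\[
\E F(v+B_\tau)\le\E F(\sqrt\tau\,\xi)\le\E F(\br v\xi)\le\E H(y-\log|\xi|).
\]
Take $D=-\log|\xi|$. All its moments are finite, and $\beta=(\log2-\gamma_{\rm E})/2>0$, where $\gamma_{\rm E}$ is Euler's constant. So \eqref{eq:D} holds.

(ii) Suppose that $\tau\le\br v^2$, and take $D=y(v+B_\tau)-y(v)$. In the plane, $\frac12\Delta\log\br v=\br v^{-4}$. Therefore
\[
\beta=\E\int_0^\tau\br{v+B_u}^{-4}\dd u\ge\mathcal O/4.
\]
Integrating the Gaussian density over the unit disc and over $u\in[\tau/2,\tau]$ gives
\[
\mathcal O\ge\tfrac14e^{-(|v|+1)^2/\tau}\ge\tfrac14e^{-2/\rho}.
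\]
For the moments, write $D=-\log|\bar v+(0,\sqrt\rho\,\xi)|$, where $\bar v=(1,v)/\br v$ is a unit vector in $\R^3$. On the event $\sqrt\rho\,|\xi|\le1/2$ we have $|D|\le2\sqrt\rho\,|\xi|$. The complementary event has probability $e^{-1/(8\rho)}\le C\rho^2$. By the Cauchy--Schwarz inequality, it remains to show that $\E D^6\le C$.

We have $-D\le\log(1+|\xi|)$. If $D>t\ge\log2$, then $\sqrt\rho\,\xi$ has norm greater than $1/2$ and lies in a fixed disc of radius $e^{-t}$. Its density at points of norm greater than $1/2$ is bounded uniformly in $\rho$. So $\Prob(D>t)\le Ce^{-2t}$, and \eqref{eq:D} follows.

(iii) The function $H''$ is $1$-Lipschitz. Taylor's theorem and \eqref{eq:D} give
\[
\E F(v+B_\tau)-F(v)\le-\beta H'(y)+C\rho\{1+H''(y)\}.
\]
We claim that $C\rho H''(y)-\frac12\beta H'(y)$ is bounded above by a constant. This is clear if $\rho H''(y)\le4$. Otherwise $y>0$ and $e^{-2/\rho}\ge(1+y)^{-1/2}$. Concavity of $H''$ on $[0,\infty)$ gives $H'(y)\ge yH''(y)/2$. The expression is then at most
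\[
\log(1+y)\,\{C-cy(1+y)^{-1/2}\},
\]
which is bounded above on $y>0$. We conclude that
\begin{equation}\label{eq:drift}
\tfrac12\beta H'(y)\le C+F(v)-\E F(v+B_\tau).
\end{equation}

If $\br v\le\delta^{-1/2}$, then $y\ge\lambda/2$ and $H'(y)\ge c\lambda\log\lambda$. Also $\iota\le C\beta$, by \eqref{eq:iota} and \eqref{eq:D}. If $\br v>\delta^{-1/2}$, then \eqref{eq:iota} gives $\iota\le C\delta\le C/(\lambda\log\lambda)$. In both cases
\[
\lambda\log\lambda\cdot\iota\le C\{1+\beta H'(y)\},
\]
and \eqref{eq:drift} completes the proof.
\end{proof}

Sum the inequality of Lemma~\ref{lem:pot} over the visits and take expectations. Each term $\E F(v+B_\tau)$ may be replaced by the value of $F$ at the newly observed $U/\delta$. The sum then telescopes within each subject. Since $F\ge0$ and at most $N$ subjects are visited,
\[
\lambda\log\lambda\cdot\E_{P_1}\sum_{\text{visits}}\iota\le C_2N+C_3N\,\E F(U_0/\delta).
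\]
We have $F(U_0/\delta)\le H(\log(1/|U_0|))$. The expectation of this bound is at most $C$, because $U_0$ has a bounded density. With \eqref{eq:chain}, this proves \eqref{eq:kl} for $q=2$.

\emph{Step 5: equidistant grids.} For $n$ subjects on the grid with spacing $1/J$, we show that
\begin{equation}\label{eq:klgrid}
\KL\le C\epsilon^2nJ^2\delta^{2s+q+4}.
\end{equation}
Here $\tau=1/(J\delta^2)$. If $\tau\le1$, the claim follows from Step 1. Suppose that $\tau>1$, and put $\omega=\epsilon^2\delta^{2s+2}/\tau$. Then $\omega\tau^2\le1$.

Given the endpoints $v$ and $v+B_\tau$, the increment of $Y$ under $P_1$ is a normal location mixture. Its $\chi^2$ divergence from the law under $P_0$ is $\E[e^{\omega II'}\mid v,B_\tau]-1$, where $I'$ is a conditionally independent copy of $I$. The $\chi^2$ divergence dominates the Kullback--Leibler divergence, and $|\omega II'|\le C$. So one gap contributes at most
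\[
\omega\,\E\big(\E[I\mid v,B_\tau]\big)^2+C\omega^2\,\E I^4,
\]
where $v$ is now random, with density at most $C\delta^q$.

By \eqref{eq:ito} and the Burkholder--Davis--Gundy inequality,
\[
\E I^4\le C\,\E(\pi_0+\pi_\tau+\tau\mathcal O)\le C\tau^2\delta^q.
\]
Let $\phi_t(v)=\E\phi(v+B_t)$. The Fourier transform of $\phi$ vanishes to second order at the origin, so $\|\phi_t\|_{L^2}\le C(1+t)^{-1-q/4}$. The law of the Brownian bridge gives
\[
\E[I\mid v,B_\tau]=\int_0^\tau\phi_{u(\tau-u)/\tau}(v+uB_\tau/\tau)\dd u.
\]
The argument $v+uB_\tau/\tau$ has density at most $C\delta^q$, and $u(\tau-u)/\tau\ge\min(u,\tau-u)/2$. By Minkowski's inequality, this conditional mean has second moment at most $C\delta^q$. Each of the $nJ$ gaps therefore contributes at most $C\omega\delta^q$, which proves \eqref{eq:klgrid}.

\emph{Step 6: conclusion.} Take any one term of a claimed rate, and choose $\delta$ so that $(16\delta)^s$ equals that term. Then $\delta\le1/16$, and Step 1, \eqref{eq:kl} or \eqref{eq:klgrid} gives $\KL\le C\epsilon^2$. For the term with logarithms, this uses $\lambda\log\lambda\asymp\log N\log\log N$.

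Fix $\epsilon$ so that $\KL\le1/8$. By Pinsker's inequality, the two laws of the data are within $1/4$ in total variation. Every estimator then satisfies
\[
\E_{P_0}|\hat\eta-\eta(P_0)|+\E_{P_1}|\hat\eta-\eta(P_1)|\ge\tfrac34\epsilon\delta^s.
\]
Each term, and hence their sum, is a lower bound up to a constant.

For the last claim of Theorem~\ref{thm:pre}, substitute $n\le N/J$ in \eqref{eq:grid}. If the risk is $O(N^{-s/(2s+q+2)})$, the first term forces $J\le CN^{2/(2s+q+2)}$, and the second forces $J\ge cN^{2/(2s+q+2)}$. \qed

\subsection*{Corollary \ref{cor:ci}}

\begin{proof}[Proof of Corollary \ref{cor:ci}.]
The first claim follows from the upper bounds and Markov's inequality. For the second, take $P_1$ from Step 6 for the larger term of the rate. Under $P_0$, an interval with the stated coverage contains both $\eta(P_0)$ and $\eta(P_1)$ with probability at least $1-2\alpha-1/4\ge1/4$. Its expected length is therefore at least $\epsilon\delta^s/4$.
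\end{proof}

\end{document}
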